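# What the ELVES Score Selects: Maximal Stretch and an Airy Law for Few-Sample Feature Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

ELVES ranks features by the squared entries of a differential vector, the leading eigenvector of one class's feature graph after filtering by the other's. Its theory assumes that one class has a latent variable that the other lacks. We ask what the score selects when no such variable exists and the classes only deform a common feature manifold. We answer this for fixed sample sizes and a growing number of features. For every monotone high-pass filter, the score concentrates where the second class stretches the first the most. This is where Roy's largest-root statistic for the sample gradients is maximal. For the threshold filter and a nondegenerate maximum, the score occupies a needle of length $\sigma^{1/3}$ and width $\sigma^{1/2}$ along a geodesic, where $\sigma$ is the bandwidth. Its profile along the needle is the squared modulus of the Fourier transform of a truncated Airy function. We also obtain two terms of the leading eigenvalue and the order of the number of features that carry the score.

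## 1 Introduction

When features greatly outnumber samples, it is natural to compare two classes through the geometry of their features (Cohen et al., 2023). ELVES (Anonymous) builds one feature graph per class, filters each graph with the other, and scores features by squaring the leading eigenvector. Its convergence theorem shows that this eigenvector recovers a class-specific latent variable. However, features are often indexed by the same variables in both classes, such as position in an image or wavelength in a spectrum. There is then no class-specific variable to recover, yet the algorithm still returns a ranking.

Three lines of work bear on what this ranking means. (i) Product manifolds: Yoffe et al. (2024), who introduced the same filtered operator for multimodal data, and the ELVES paper prove convergence to a Laplace eigenfunction of the class-specific factor. (ii) Block models: Sristi et al. (2022) prove that a projection filter detects a community present in only one feature graph. They motivate the filter by a generalized eigenproblem for the two Laplacians. (iii) Diffeomorphic manifolds: Rustamov et al. (2013) display distortion through shape-difference operators. Shnitzer et al. (2019) prove that eigenfunctions of an antisymmetric difference operator, for nonzero eigenvalues, vanish where there is no distortion. Their result does not locate the mass within the distorted region. The leading term of their operator also vanishes for volume-preserving deformations with uniform density.

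To our knowledge, no earlier result determines the location or the shape of the score for a deformed manifold. Convergence of a fixed number of Laplacian eigenvectors cannot do so, because the differential vector turns out to oscillate at the scale of the bandwidth.

We make three contributions:

1. We locate the score for every monotone high-pass filter and every smooth deformation, including volume-preserving ones. The set on which it concentrates does not depend on the filter, the feature density or the ratio of the bandwidths.
2. For the threshold filter, we derive the limiting profile of the score and an Airy correction to the leading eigenvalue.
3. We show that the score is carried by about $d\sigma^{n/2-1/6}$ of the $d$ features, where $n$ is the dimension of the manifold.

All results concern the finite random matrices that the algorithm computes.

## 2 Problem Setting and Preliminary

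Let $\mathcal M$ be a closed connected smooth manifold of dimension $n\ge1$. Let $\mu$ be a probability measure on it with smooth positive density. Feature $i$ has a latent position $\theta_i$, and $\theta_1,\dots,\theta_d$ are independent with law $\mu$. Its values on the $n_\ell$ samples of class $\ell$ form the vector

$$x_i^{(\ell)}=T_\ell(\theta_i),\qquad \ell=1,2, \tag{1}$$

where $T_\ell:\mathcal M\to\mathbb R^{n_\ell}$ is a smooth embedding. Each coordinate of $T_\ell$ is one sample, viewed as a function on $\mathcal M$. The samples stay fixed as $d\to\infty$. By Whitney's theorem, a generic smooth $T_\ell$ is an embedding once $n_\ell\ge 2n+1$.

### 2.1 Feature Graphs and the Feature Score

Let $K^{(\ell)}_{ij}=\exp(-\|x_i^{(\ell)}-x_j^{(\ell)}\|^2/2\sigma^2)$, with degree matrix $D^{(\ell)}$. A fixed ratio between the two bandwidths can be absorbed into $T_\ell$. Set

$$Q^{(\ell)}=(D^{(\ell)})^{-1/2}K^{(\ell)}(D^{(\ell)})^{-1/2},\quad L^{(\ell)}=I-Q^{(\ell)},\quad \tilde Q^{(2)}=h(L^{(1)})\,Q^{(2)}\,h(L^{(1)}). \tag{2}$$

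The filter $h:[0,1]\to[0,1]$ is fixed and nondecreasing, tends to zero at $0$, and is not identically zero on $[0,1)$. The *threshold filter* is $h=\mathbf 1_{(\tau,1]}$ with $0<\tau<1$.

Let $\lambda$ be the largest eigenvalue of $\tilde Q^{(2)}$, and let $\delta$ be any corresponding real unit eigenvector. The class-specific score is $S_2(i)=\delta_i^2$, which sums to one. Exchanging the classes gives $S_1$. One iteration of ELVES returns $\max(S_1,S_2)$, so by symmetry it suffices to study $S_2$.

### 2.2 The Stretch between Two Classes

Each class induces a metric $g_\ell=(dT_\ell)^T dT_\ell$ on $\mathcal M$. Define the *stretch* and its maximum by

$$\rho(\theta)=\max_{0\ne v\in T_\theta\mathcal M}\frac{g_2(v,v)}{g_1(v,v)},\qquad \Lambda=\max_{\mathcal M}\rho. \tag{3}$$

The matrix $g_\ell(\theta)$ is the uncentered scatter matrix of the gradients of the class-$\ell$ samples at $\theta$. Hence $\rho(\theta)$, the largest root of $\det(g_2-\rho g_1)=0$, is the statistic of Roy (1953) for comparing two covariance matrices.

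We use the following assumptions, with $\sigma\to0$ as $d\to\infty$:

- **(i)** $d\sigma^n/\log d\to\infty$.
- **(ii)** $d\sigma^{n+4}\ge c\log d$ for some $c>0$.
- **(iii)** $\rho$ has a unique maximizer $\theta_0$. At $\theta_0$, the root $\Lambda$ is simple and the Hessian of $\rho$ is negative definite.

Assumption (ii) implies (i). It is the bandwidth condition that ELVES takes from Cheng & Wu (2022), whose bandwidth parameter is proportional to our $\sigma^2$.

## 3 Method

This section introduces the constants and outlines the argument. The proofs are in Appendix B.

### 3.1 The Filtered Operator in Phase Space

Write $|\xi|_\ell$ for the norm on covectors dual to $g_\ell$. The matrix $Q^{(\ell)}$ multiplies a wave packet at $\theta$ with frequency $\xi/\sigma$ approximately by

$$q_\ell(\theta,\xi)=e^{-|\xi|_\ell^2/2}. \tag{4}$$

Eq. 3 gives $q_2\le q_1^{1/\rho(\theta)}$, with equality in the direction of maximal stretch. The best value available at stretch $s$ is therefore

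$$m(s)=\sup_{0<q<1}h(1-q)^2q^{1/s}. \tag{5}$$

For the threshold filter, $m(s)=(1-\tau)^{1/s}$.

### 3.2 The Threshold as a Wall

The threshold filter imposes $|\xi|_1> R$, where $R=\sqrt{-2\log(1-\tau)}$. The optimal frequency lies on this wall.

Under (iii), let $\gamma$ be a unit-speed $g_1$-geodesic through $\gamma(0)=\theta_0$ in the direction of maximal stretch. Let $(t,t_\perp)$ be $g_1$-Fermi coordinates along $\gamma$ on a small chart around $\theta_0$. Define

$$\kappa=\frac12\frac{d^2}{dt^2}\Big|_{t=0}\big|g_1\dot\gamma(t)\big|_2^2>0,\qquad r=\Big(\frac{2\sigma}{\Lambda R\kappa}\Big)^{1/3}. \tag{6}$$

Moving away from the wall has a linear cost, while moving along $\gamma$ has a quadratic cost. These two variables are conjugate, which leads to the Airy operator $-\partial_s^2+s$ on $(0,\infty)$ with a Dirichlet condition. Its eigenvalues are $a_1=2.338\ldots$, $a_2=4.087\ldots$, and so on. We denote its normalized ground state and the associated probability density by

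$$\psi(s)=\frac{\operatorname{Ai}(s-a_1)}{\operatorname{Ai}'(-a_1)}\mathbf 1_{s>0},\qquad \Psi(Y)=\frac1{2\pi}\Big|\int_0^\infty\psi(s)e^{isY}ds\Big|^2. \tag{7}$$

The density $\Psi$ is even. Two integrations by parts give $\Psi(Y)\sim 1/(2\pi Y^4)$ as $|Y|\to\infty$.

A linear potential against a wall is the classical mechanism behind whispering gallery modes (Keller & Rubinow, 1960). Hernández-Dueñas & Uribe (2009) study the bulk spectrum of operators cut by a spectral projector. Here we need the extreme eigenvector, and the wall is a nonlocal projector of a random matrix. We handle it with phase-space localization in the style of Simon (1983) and band-limited bounds of Beurling–Selberg type (Vaaler, 1985).

## 4 Theoretical Foundation

We first locate the score for a general filter.

**Theorem 1.** *Under (i), $\lambda\to m(\Lambda)$ in probability. For every neighborhood $O$ of $\{\rho=\Lambda\}$,*

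$$\sum_{i:\,\theta_i\in O}S_2(i)\to1\quad\text{in probability.} \tag{8}$$

*If $h$ is smooth and (ii) and (iii) hold, then $\lambda=m(\Lambda)+O_P(\sigma)$ and $\sum_i\operatorname{dist}(\theta_i,\theta_0)^2S_2(i)=O_P(\sigma)$.*

The proof is in Appendix B.5. A smooth filter thus confines the score to distance $\sigma^{1/2}$ from $\theta_0$. The threshold filter spreads it further, in exactly one direction.

**Theorem 2.** *Let $h$ be the threshold filter, and assume (ii) and (iii). Sums involving $t$ or $t_\perp$ run over the features in the Fermi chart.*

*(a) The leading eigenvalue satisfies*

$$\lambda=(1-\tau)^{1/\Lambda}\left[1-a_1\Big(\frac{R^4\kappa}{2\Lambda^2}\Big)^{1/3}\sigma^{2/3}\right]+O_P(\sigma). \tag{9}$$

*(b) For every interval $I$,*

$$\sum_{i:\,t(\theta_i)/r\in I}S_2(i)\to\int_I\Psi(Y)\,dY\quad\text{in probability.} \tag{10}$$

*(c) $\sum_i|t_\perp(\theta_i)|^2S_2(i)=O_P(\sigma)$.*

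*(d) Let $N_d=d\sigma^{n/2-1/6}$. In probability, the sum of the $k$ largest scores tends to $0$ if $k/N_d\to0$, and to $1$ if $k/N_d\to\infty$.*

**Corollary 3.** *Under the same assumptions, take the shortest list of top-ranked features with total score at least $1/2$. Its length is of order $N_d$ in probability. For every $\varepsilon>0$ there is $M$ such that, for large $d$ and with probability at least $1-\varepsilon$, all but a fraction $\varepsilon$ of the list lies in the needle $\{|t|\le M\sigma^{1/3},\ |t_\perp|\le M\sigma^{1/2}\}$.*

Both results are proved in Appendix B.6.

For an example with two samples per class, take $T_1=e^{i\theta}$ and $T_2=e^{i\theta}+\frac c2e^{2i\theta}$ on the circle, with $0<c<1$. Then $\rho=1+c^2+2c\cos\theta$, so (iii) holds with $\theta_0=0$, $\Lambda=(1+c)^2$ and $\kappa=c/(1+c)^4$.

The score in this example localizes however small the fixed number $c$ is. A sharply peaked score is therefore not evidence of a large class difference. The size of the difference is recorded by the eigenvalue, which ELVES discards: for the threshold filter, $\log(1-\tau)/\log\lambda\to\Lambda$.

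## 5 Conclusion

When two classes share all their latent variables, one iteration of ELVES scans the feature manifold for the extreme roots of $\det(g_2-\rho g_1)=0$. The score $S_2$ concentrates where the largest root is maximal, and $S_1$ where the smallest root is minimal. With a threshold filter and a nondegenerate extremum, the selected features form a geodesic needle along the direction of the deformation, with the profile in Eq. 7.

## References

- Anonymous. ELVES: Extraction of latent variables with enhanced specificity for high-dimensional few-sample feature selection. Manuscript.
- X. Cheng and N. Wu. Eigen-convergence of Gaussian kernelized graph Laplacian by manifold heat interpolation. *Appl. Comput. Harmon. Anal.*, 2022.
- D. Cohen, T. Shnitzer, Y. Kluger and R. Talmon. Few-sample feature selection via feature manifold learning. *ICML*, 2023.
- G. Hernández-Dueñas and A. Uribe. Quantum cutting and a Szegő limit theorem. arXiv:0911.0388, 2009.
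- J. Keller and S. Rubinow. Asymptotic solution of eigenvalue problems. *Ann. Physics*, 1960.
- R. Oliveira. Sums of random Hermitian matrices and an inequality by Rudelson. *Electron. Commun. Probab.*, 2010.
- S. Roy. On a heuristic method of test construction and its use in multivariate analysis. *Ann. Math. Statist.*, 1953.
- R. Rustamov et al. Map-based exploration of intrinsic shape differences and variability. *ACM Trans. Graph.*, 2013.
- T. Shnitzer, M. Ben-Chen, L. Guibas, R. Talmon and H.-T. Wu. Recovering hidden components in multimodal data with composite diffusion operators. *SIAM J. Math. Data Sci.*, 2019.
- B. Simon. Semiclassical analysis of low lying eigenvalues I. *Ann. Inst. H. Poincaré A*, 1983.
- R. Sristi, G. Mishne and A. Jaffe. DiSC: Differential spectral clustering of features. *NeurIPS*, 2022.
- J. Vaaler. Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.*, 1985.
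- S. Yoffe, A. Moscovich and A. Jaffe. Spectral graph filtering for modality-specific representation learning. arXiv:2402.18741, 2024.
- M. Zworski. *Semiclassical Analysis*. AMS, 2012.

## A Limitations

We treat the first differential vector, noiseless smooth samples and a fixed filter. Later iterations of ELVES are not covered. Neither are filter ranks proportional to $d$, which its experiments use. The stretch is that of the observed samples, and we make no claim about its population counterpart. Across the needle we determine the scale of the score but not its limiting profile. We report no experiments.

## B Additional Theoretical Foundation

We use semiclassical pseudodifferential operators $\operatorname{Op}(a)$ with parameter $\sigma$. On $\mathbb R^n$ we take the Weyl quantization. On $L^2(\mu)$ we take a quantization that sends real symbols to self-adjoint operators. Errors are measured in norm, and $\langle T\rangle_v=\langle v,Tv\rangle$.

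For symbols of order zero we use three standard facts (Zworski, 2012, Chapters 4 and 14):

- **(T1)** $\operatorname{Op}(a)\operatorname{Op}(a')=\operatorname{Op}(aa')+O(\sigma)$.
- **(T2)** If $a\ge0$, then $\operatorname{Op}(a)\ge-C\sigma$ (the sharp Gårding inequality).
- **(T3)** If $a$ is real, $A=\operatorname{Op}(a)+O(\varepsilon)$ is self-adjoint and $W$ is smooth, then $W(A)=\operatorname{Op}(W\circ a)+O(\sigma+\varepsilon)$.

The third follows from (T1), Duhamel's formula for $e^{isA}$ and Fourier inversion.

We also use Lemma 1 of Oliveira (2010). Let $Y_1,\dots,Y_d$ be i.i.d. in a separable Hilbert space, with $\|Y_i\|\le M$ and $\|\mathbb E\,Y_1\otimes Y_1\|\le1$. Then

$$\mathbb P\Big(\Big\|\frac1d\sum_iY_i\otimes Y_i-\mathbb E\,Y_1\otimes Y_1\Big\|\ge s\Big)\le(2d)^2e^{-ds^2/(16M^2+8M^2s)}. \tag{11}$$

### B.1 Lemma 4 and Lemma 5

Let $k_\ell(\theta,\theta')=\exp(-\|T_\ell(\theta)-T_\ell(\theta')\|^2/2\sigma^2)$ and $\mathcal D_\ell(\theta)=\int k_\ell(\theta,\cdot)\,d\mu$. Let $\mathcal Q_\ell$ be the operator on $L^2(\mu)$ with kernel $k_\ell(\theta,\theta')/\sqrt{\mathcal D_\ell(\theta)\mathcal D_\ell(\theta')}$.

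**Lemma 4.** *$\mathcal Q_\ell$ is a semiclassical pseudodifferential operator of order $-\infty$ with principal symbol $q_\ell$, and $\mathcal D_\ell\asymp\sigma^n$.*

Let $\Delta\ge0$ be the weighted Laplacian of $(g_1,\mu)$, and define

$$G=(1+\sigma^2\Delta)^{-n},\quad \|w\|_*=\|G^{-3}w\|,\quad \mathcal Ew=d^{-1/2}(w(\theta_i))_{i\le d},\quad \epsilon_d=\sqrt{\frac{\log d}{d\sigma^n}}.$$

**Lemma 5.** *Assume (i). With probability $1-O(1/d)$ there is an isometry $\iota:\mathbb C^d\to L^2(\mu)$ such that, for $\ell=1,2$ and all $w$,*

$$\|\iota Q^{(\ell)}\iota^*-\mathcal Q_\ell\|\le C\epsilon_d,\qquad \|\iota^*w-\mathcal Ew\|\le C\epsilon_d\|w\|_*. \tag{12}$$

*Let $F$ be a deterministic measurable function with $|F|\le1$, possibly depending on $d$. With probability $1-O(1/d)$, for all $w$,*

$$\Big|\frac1d\sum_iF(\theta_i)|w(\theta_i)|^2-\int F|w|^2d\mu\Big|\le C\epsilon_d\|w\|_*^2. \tag{13}$$

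### B.2 Proofs of Lemma 4 and Lemma 5

***Proof of Lemma 4.*** Since $T_\ell$ is an embedding, $k_\ell$ and its derivatives are $O(\sigma^\infty)$ away from the diagonal. Near the diagonal, in a chart,

$$\|T_\ell(\theta)-T_\ell(\theta')\|^2=(\theta-\theta')^T\Gamma(\theta,\theta')(\theta-\theta'),$$

where $\Gamma$ is smooth and positive definite and $\Gamma(\theta,\theta)=g_\ell(\theta)$. Fourier inversion gives

$$\frac{k_\ell(\theta,\theta')}{(2\pi\sigma^2)^{n/2}}=\frac1{(2\pi\sigma)^n}\int e^{i(\theta-\theta')\cdot\xi/\sigma}\,\frac{e^{-\xi^T\Gamma^{-1}\xi/2}}{\sqrt{\det\Gamma}}\,d\xi.$$

Integrated against $\mu$, this defines an operator of order $-\infty$ with principal symbol $(d\mu/d\mathrm{vol}_{g_\ell})\,q_\ell$. Applying it to the constant function gives $(2\pi\sigma^2)^{-n/2}\mathcal D_\ell=d\mu/d\mathrm{vol}_{g_\ell}+O(\sigma)$ in $C^\infty$. The normalization therefore cancels the density. ∎

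***Proof of Lemma 5.*** Sobolev's inequality gives $|Gw(\theta)|\le C\sigma^{-n/2}\|w\|$. Thus $w\mapsto Gw(\theta)$ is represented by a vector $G_\theta$ with $\|G_\theta\|^2\le C\sigma^{-n}$.

Put $J=\mathcal EG$. Eq. 11 with $Y_i=G_{\theta_i}$ shows that $E=J^*J-G^2$ has norm $O(\epsilon_d)$. Taking $Y_i=\sqrt{F(\theta_i)}\,G_{\theta_i}$ proves Eq. 13 for $F\ge0$, and linearity gives the general case.

The $\theta_i$ are almost surely distinct, so $J$ is onto. Its polar decomposition gives an isometry $\iota$ with $\iota J=|J|$. The difference $V=|J|-G$ satisfies $|J|V+VG=E$. Differentiating $e^{-s|J|}Ve^{-sG}G^2$ in $s$ and integrating yields

$$VG^2=\int_0^\infty e^{-s|J|}E\,G^2e^{-sG}\,ds.$$

Here $\|G^2e^{-sG}\|\le\min(1,s^{-2})$, so

$$\|\iota\mathcal EG^3-G^3\|=\|VG^2\|\le2\|E\|=O(\epsilon_d). \tag{14}$$

Applying $\iota^*$ proves the second bound in Eq. 12.

By Lemma 4, $\mathcal Q_\ell=G^3B_\ell G^3$ with $B_\ell$ uniformly bounded. The matrix $\bar Q_\ell=(\mathcal EG^3)B_\ell(\mathcal EG^3)^*$ has entries $d^{-1}\mathcal Q_\ell(\theta_i,\theta_j)$. Eq. 14 gives $\iota\bar Q_\ell\iota^*=\mathcal Q_\ell+O(\epsilon_d)$. Finally, Bernstein's inequality and a union bound give $D^{(\ell)}_{ii}=d\,\mathcal D_\ell(\theta_i)(1+O(\epsilon_d))$ for all $i$. Hence $Q^{(\ell)}=\bar Q_\ell+O(\epsilon_d)$. ∎

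From now on we work on the event of Eq. 12 and write

$$P_\ell=\iota Q^{(\ell)}\iota^*,\qquad H=h(I-P_1),\qquad u=\iota\delta,\qquad m=m(\Lambda).$$

Then $0\le P_\ell\le I$ and $HP_2H=\iota\tilde Q^{(2)}\iota^*$. So $u$ is a leading unit eigenvector of $HP_2H$, with eigenvalue $\lambda$.

### B.3 Auxiliary Lemmas for the Proof of Theorem 2

Assume the hypotheses of Theorem 2, so that $\epsilon_d=O(\sigma^2)$. Set

$$A=\frac{1-\tau-P_1}{R(1-\tau)},\quad B=m-P_2,\qquad p=\frac{1-\tau-q_1}{R(1-\tau)},\quad b=m-q_2.$$

Then $H=\mathbf 1_{A>0}$. On $\{p\ge0\}$ the symbol $b$ is nonnegative, and it vanishes only at the two points $\xi_\pm=(\theta_0,\pm Rg_1\dot\gamma(0))$. Put

$$\alpha=mR/\Lambda,\qquad \beta=mR^2\kappa/2,\qquad E_0=\beta r^2.$$

Eq. 6 says that $\alpha\sigma=\beta r^3$.

We write points of $T^*\mathbb R^n$ as $(y,\eta,z)$, where $y,\eta\in\mathbb R$ are conjugate and $z=(y',\eta')\in\mathbb R^{2n-2}$. The same letters denote the corresponding operators, so $\eta=\sigma D_y$ with $D_y=-i\partial_y$. Let $\mathcal N=\sum_jz_j^2$ be the harmonic oscillator in $y'$. The variables $z$ are absent when $n=1$.

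Given a ball $\Omega$ about $0$, we call $v$ *localized* if $v=\operatorname{Op}(\zeta)v'$, with $\|v'\|=O(1)$ and $\zeta$ in a bounded subset of $C_c^\infty(\Omega)$.

**Lemma 6.** *For a small ball $\Omega$ there are symplectic charts $\Phi_\pm:\Omega\to T^*\mathcal M$ with disjoint images and $\Phi_\pm(0)=\xi_\pm$. In these charts $p=\eta$, the line $\{\eta=0,z=0\}$ projects to $\gamma(\pm y)$, and*

$$c|z|^2-C(y^4+\eta^2)\le b-\alpha\eta-\beta y^2-\beta_\pm y^3\le C(|z|^2+y^4+\eta^2) \tag{15}$$

*for some constants $\beta_\pm$ and $c,C>0$.*

*There are also deterministic, uniformly bounded operators $U_\pm:L^2(\mathbb R^n)\to L^2(\mu)$, whose values are supported in a compact subset of the Fermi chart. For $\zeta\in C_c^\infty(\Omega)$ and every symbol $a$, they satisfy*

$$U_\pm\operatorname{Op}(\zeta)U_\pm^*=\operatorname{Op}(\zeta\circ\Phi_\pm^{-1})+O(\sigma),\quad \operatorname{Op}(a)U_\pm\operatorname{Op}(\zeta)=U_\pm\operatorname{Op}(\zeta\cdot a\circ\Phi_\pm)+O(\sigma). \tag{16}$$

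*For localized $v$ we have $U_\pm^*U_\pm v=v+O(\sigma)$, $U_\mp^*U_\pm v=O(\sigma)$, $\|U_\pm v\|_*=O(1)$, and*

$$AU_\pm v=U_\pm\eta v+O(\sigma^2). \tag{17}$$

**Lemma 7.** *Suppose $\Omega$ contains the ball of radius $3\varepsilon_0$. Let $v_\pm$ be localized, with symbols supported in the ball of radius $\varepsilon_0$. Then*

$$\Big|\,\|(I-H)(U_+v_++U_-v_-)\|^2-\sum_\pm\langle\mathbf 1_{\eta<0}\rangle_{v_\pm}\Big|\le C_1\sum_\pm\langle(1+D_y^2)^{-2}\rangle_{v_\pm}+O(\sigma),$$

*where $C_1$ depends only on $\varepsilon_0$.*

For the last lemma, let $\psi_r(y)=(2\pi r)^{-1/2}\int\psi(s)e^{isy/r}ds$, so that $|\psi_r(y)|^2=r^{-1}\Psi(y/r)$. Write $v=v^\parallel+v^\perp$, where $v^\parallel$ is the orthogonal projection onto $\psi_r\otimes L^2(\mathbb R^{n-1})$. For $0<\nu\le1$ define

$$\mathcal F(v)=\langle\beta y^2+\alpha\eta\mathbf 1_{\eta>0}+\beta\nu^2\mathbf 1_{\eta<0}\rangle_v.$$

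**Lemma 8.** *Fix $\nu,\varepsilon\in(0,1]$. For small $\sigma$, every $v$ with $\|v\|\le2$ and $\mathcal F(v)<\infty$ satisfies*

$$\mathcal F(v)\ge a_1E_0\|v\|^2+\tfrac13\mathcal F(v^\perp)-C\sigma/\nu,\qquad \mathcal F(v^\perp)\ge4E_0\|v^\perp\|^2, \tag{18}$$

$$\langle(1+D_y^2)^{-2}\rangle_v\le C\sigma+C\nu^{-1}\mathcal F(v^\perp), \tag{19}$$

$$|\langle y^3\mathbf 1_{|y|\le\varepsilon}\rangle_v|+\langle y^4\mathbf 1_{|y|\le\varepsilon}+\eta^2\mathbf 1_{0<\eta\le\varepsilon}\rangle_v\le C\sigma/\varepsilon+C\varepsilon\mathcal F(v^\perp). \tag{20}$$

*The constant $C$ does not depend on $\nu$ or $\varepsilon$.*

### B.4 Proofs of Auxiliary Lemmas

***Proof of Lemma 6.*** The symbol $p$ is a function of $|\xi|_1$ with derivative $1$ at $R$. On $\{p=0\}$, its Hamilton field $\mathsf H_p$ therefore generates the unit-speed geodesic flow.

By (iii), the restriction of $b$ to $\{p=0\}$ has nondegenerate minima at $\xi_\pm$. Indeed, simplicity of the root gives quadratic growth in the fiber, and the Hessian of $\rho$ gives quadratic growth of the fiber minimum. In particular $\kappa>0$. Differentiating radially and along the flow gives $db=\alpha\,dp$ and $\mathsf H_p^2b=2\beta$ at $\xi_\pm$.

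The hypersurface $\{\mathsf H_pb=0\}$ is thus transverse to the flow. Let $y$ be the flow time from it, and let $\eta=p$. Darboux's theorem completes this conjugate pair to symplectic coordinates centered at $\xi_\pm$. Since $\partial_yb=0$ on $\{y=0\}$, Taylor's formula gives

$$b=\alpha\eta+b(0,0,z)+O(\eta^2+|\eta||z|)+y^2\big(\beta+\beta_\pm y+O(y^2+|\eta|+|z|)\big).$$

Here $b(0,0,z)\asymp|z|^2$, so Young's inequality proves Eq. 15.

A local symplectomorphism $\Phi$ is quantized by a microlocally unitary Fourier integral operator. Conjugation by this operator preserves pseudodifferential operators and composes principal symbols with $\Phi$ (Zworski, 2012, Chapter 11). After shrinking $\Omega$ and inserting a spatial cutoff, this gives every claim except Eq. 17.

By Eq. 12, $A=\mathcal A+O(\sigma^2)$, where $\mathcal A$ is defined with $\mathcal Q_1$ in place of $P_1$. Microlocally, $U_\pm^*\mathcal AU_\pm=\eta+\sigma\operatorname{Op}(a)+O(\sigma^2)$ with $a$ real. Choose a real, compactly supported $a'$ with $\partial_ya'=a$ on $\Omega$. Then

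$$e^{i\operatorname{Op}(a')}\big(\eta+\sigma\operatorname{Op}(a)\big)e^{-i\operatorname{Op}(a')}=\eta+\sigma\operatorname{Op}(a-\partial_ya')+O(\sigma^2).$$

Replacing $U_\pm$ by $U_\pm e^{-i\operatorname{Op}(a')}$ gives Eq. 17 and preserves the other claims. ∎

***Proof of Lemma 7.*** Take a Schwartz probability density $\varphi$ whose Fourier transform is supported in $[-\varepsilon_0,\varepsilon_0]$. For large $C$, the functions $f_\pm=\varphi*(\mathbf 1_{x\le0}\pm C(1+x^2)^{-2})$ satisfy

$$f_-\le\mathbf 1_{x\le0}\le f_+,\qquad |f_\pm-\mathbf 1_{x\le0}|\le C_1(1+x^2)^{-2}. \tag{21}$$

Let $f$ be either of them. Its derivative is integrable and band-limited, so for some bounded $\phi$,

$$f(x)=f(0)+\int_{-\varepsilon_0}^{\varepsilon_0}\phi(s)\frac{e^{isx}-1}{is}\,ds.$$

For $|s|\le\varepsilon_0$, the translates $e^{isD_y}v_\pm$ are localized. Eq. 17 and Duhamel's formula give

$$\|e^{isA/\sigma}U_\pm v_\pm-U_\pm e^{isD_y}v_\pm\|\le C\sigma|s|.$$

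Hence $f(A/\sigma)U_\pm v_\pm=U_\pm f(D_y)v_\pm+O(\sigma)$. For $w=U_+v_++U_-v_-$, it follows that

$$\langle f(A/\sigma)\rangle_w=\sum_\pm\langle f(D_y)\rangle_{v_\pm}+O(\sigma).$$

Since $I-H=\mathbf 1_{A\le0}$, Eq. 21 completes the proof. ∎

***Proof of Lemma 8.*** All the operators act on $y$ alone. We may take $n=1$, prove the bounds with $\sigma\|v\|^2$ in place of $\sigma$, and integrate over $y'$.

Pass to the Fourier variable $s=rD_y$. Then $v$ becomes $\phi=a\psi+\phi^\perp$, and $\mathcal F$ becomes $E_0\mathcal F_*$, where

$$\mathcal F_*(\phi)=\int_{\mathbb R}\Big(|\phi'|^2+\big(s\mathbf 1_{s>0}+\nu^2r^{-2}\mathbf 1_{s<0}\big)|\phi|^2\Big)ds.$$

The trace inequality on the negative half-line, followed by Cauchy–Schwarz, gives

$$|\phi^\perp(0)|^2\le\frac r\nu\mathcal F_*(\phi^\perp),\qquad |\phi^\perp(s)|^2\le2\Big(\frac r\nu+|s|\Big)\mathcal F_*(\phi^\perp). \tag{22}$$

We claim that $\mathcal F_*(\phi^\perp)\ge4\|\phi^\perp\|^2$ for small $r$. Otherwise, along a sequence $r\to0$, there are unit vectors orthogonal to $\psi$ with energy below $4$. They are bounded in $H^1$ and tight. A subsequence therefore converges in $L^2$ to a unit vector in $H_0^1(0,\infty)$, orthogonal to $\psi$, with Airy energy at most $4$. This contradicts $a_2>4$.

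Since $\psi'(0^+)=1$, integration by parts gives

$$\mathcal F_*(\phi)-a_1\|\phi\|^2=\mathcal F_*(\phi^\perp)-a_1\|\phi^\perp\|^2-2\operatorname{Re}\big(\bar a\,\phi^\perp(0)\big).$$

As $1-a_1/4>1/3$, Eq. 22 bounds the right side below by $\frac13\mathcal F_*(\phi^\perp)-Cr|a|^2/\nu$. Since $rE_0=\alpha\sigma$, this proves Eq. 18.

For Eq. 19, integrate $|\phi|^2\le2|a\psi|^2+2|\phi^\perp|^2$ against $(1+s^2/r^2)^{-2}$. The bound $|\psi(s)|\le C|s|$ gives $O(r^3|a|^2)$ for the first term. Eq. 22 gives $Cr^2\nu^{-1}\mathcal F_*(\phi^\perp)$ for the second.

For Eq. 20, the tail of $\Psi$ gives $\|y^2\mathbf 1_{|y|\le1}\psi_r\|^2=O(r^3)=O(\sigma)$. Also $\|\eta\psi_r\|^2=O(\sigma^{4/3})$. On $v^\perp$, each of the three forms is at most $C\varepsilon\mathcal F(v^\perp)$ in absolute value. This handles the two nonnegative terms. The cubic form vanishes on $v^\parallel$ because $\Psi$ is even. Its cross term is at most

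$$2\|y^2\mathbf 1_{|y|\le1}v^\parallel\|\,\|yv^\perp\|\le C\sigma\|v\|^2/\varepsilon+\varepsilon\mathcal F(v^\perp).\qquad∎$$

### B.5 Proof of Theorem 1

Since $h(0^+)=0$, the supremum in Eq. 5 may be restricted to $q\le q_*<1$, uniformly for $s$ in a compact subset of $(0,\infty)$. Therefore

$$0<m(s)\le q_*^{1/s-1/s'}m(s')\qquad\text{for }s<s'. \tag{23}$$

*Lower bound.* Let $q\in(0,1)$ be a continuity point of $h(1-\cdot)$. Choose a point of $T^*\mathcal M$ with $q_1=q$ and $q_2=q^{1/\Lambda}$. A unit Gaussian wave packet $w$ at this point satisfies $P_\ell w=q_\ell w+o(1)$. By the spectral theorem, $Hw=h(1-q)w+o(1)$. Since $h$ is monotone, continuity points suffice in Eq. 5. Hence $\lambda\ge m-o(1)$.

*Upper bound and localization.* We may take $O$ open. Choose $0<\Lambda'<\Lambda$ with $\{\rho\ge\Lambda'\}\subset O$, and put $c=m-m(\Lambda')>0$. Take $\chi\in C_c^\infty(T^*O;[0,1])$ equal to one on $\{\rho\ge\Lambda',\,q_2\ge m(\Lambda')\}$, and let $X=\operatorname{Op}(\chi)$. Define

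$$\bar h(q)=\min\big\{1,\ m\,q^{-1/\Lambda},\ m(\Lambda')\,q^{-1/\Lambda'}\big\}^{1/2}.$$

This function is continuous and positive on $[0,1]$, and $\bar h(q)\ge h(1-q)$. From $q_2\le q_1^{1/\rho}$ we get $\bar h(q_1)^2q_2+c(1-\chi)^2\le m$. Approximating $\bar h$ uniformly by smooth functions and using (T1)–(T3) gives

$$\bar h(P_1)P_2\bar h(P_1)+c(I-X)^2\le m+o(1).$$

Apply this to $w=\bar h(P_1)^{-1}Hu$ to obtain

$$\lambda+c\|(I-X)w\|^2\le m\|w\|^2+o(1).$$

The operator $\bar h(P_1)^{-1}H$ lies between $0$ and $I$, so $\|u-w\|^2\le1-\|w\|^2$. With the lower bound, we conclude that $\lambda\to m$, $\|w\|\to1$ and $\|u-Xu\|\to0$.

Since $\|Xu\|_*=O(1)$, Eq. 12 gives $\delta=\mathcal EXu+o(1)$. The mass of $Xu$ outside $O$ tends to zero, so Eq. 13 with $F=\mathbf 1_{\mathcal M\setminus O}$ proves Eq. 8.

*Smooth filters.* Now $HP_2H=\operatorname{Op}(a)+O(\sigma)$ with $a=h(1-q_1)^2q_2$. A wave packet at a maximizer of $a$ gives $\lambda\ge m-C\sigma$.

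Let $F$ be smooth and comparable to $\operatorname{dist}(\cdot,\theta_0)^2$. Take $\chi\in C_c^\infty(T^*\mathcal M;[0,1])$ equal to one on $\{q_2\ge m/2\}$. By Eq. 23 and (iii), $a\le m-c'(F+(1-\chi)^2)$ for some $c'>0$. Then (T2) gives $\lambda\le m+C\sigma$ and $\langle F\rangle_u+\|u-Xu\|^2=O(\sigma)$. Thus $\delta=\mathcal EXu+O(\sigma^{1/2})$, and Eq. 13 gives the second-moment bound. ∎

### B.6 Proofs of Theorem 2 and Corollary 3

By Theorem 1, $\lambda>0$ for large $d$. Hence $u$ minimizes $\langle B\rangle$ over unit vectors in the range of $H$, and the minimum is $m-\lambda$.

Fix a small $\varepsilon_0$, to be specified in Step 3. Take a cutoff $0\le\zeta\le1$ supported in the open ball of radius $\varepsilon_0$, equal to one near $0$, and with $\sqrt{1-\zeta^2}$ smooth. Let $Z=\operatorname{Op}(\zeta)$.

**Step 1: a test vector.** Let $v^\circ$ be the product of $\psi_r$ with the normalized ground state of $\mathcal N$. Put $v=Zv^\circ$ and $w=U_+v$. The bounded symbol

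$$\Theta=\frac{y^4}{1+y^4}+\frac{\eta^2}{1+\eta^2}+\sum_j\frac{z_j^2}{1+z_j^2}$$

satisfies $\langle\operatorname{Op}(\Theta)\rangle_{v^\circ}=O(\sigma)$, where the first term uses the tail of $\Psi$.

Let $0\le\upsilon\le1$ be an even cutoff equal to one near $0$. By Eq. 15, in the chart $\Phi_+$,

$$(1-\zeta)^2+\zeta^2b^2\le C\Theta,\qquad \zeta^2b\le\alpha\eta\,\upsilon(\eta)+(\beta y^2+\beta_+y^3)\,\upsilon(y)+C\Theta.$$

In the state $v^\circ$ we have $\eta\ge0$, and the cubic term has mean zero. So (T1), (T2) and Eq. 16 give

$$\|v-v^\circ\|^2+\|Bw\|^2=O(\sigma),\qquad \langle B\rangle_w\le a_1E_0+C\sigma.$$

Lemma 7, Eq. 19 for $v^\circ$, and the bound on $\|v-v^\circ\|$ give $\|(I-H)w\|^2=O(\sigma)$. Consequently

$$\langle B\rangle_{Hw}\le\langle B\rangle_w+2\|Bw\|\,\|(I-H)w\|+C\|(I-H)w\|^2\le a_1E_0+C\sigma.$$

Since $\|Hw\|=1+O(\sigma^{1/2})$ and $E_0\asymp\sigma^{2/3}$, we obtain

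$$m-\lambda\le a_1E_0+C\sigma. \tag{24}$$

**Step 2: localization.** Let $\chi_\pm=\zeta\circ\Phi_\pm^{-1}$ and $\chi_0=(1-\chi_+^2-\chi_-^2)^{1/2}$, and let $X_j=\operatorname{Op}(\chi_j)$. Put

$$v_\pm=ZU_\pm^*u,\qquad \tilde u=U_+v_++U_-v_-.$$

By Eq. 16, $U_\pm v_\pm=X_\pm u+O(\sigma)$. Since $(1-\chi_+-\chi_-)^2\le\chi_0^2$, (T1) and (T2) give

$$\|X_0u\|^2+\sum_\pm\|v_\pm\|^2=1+O(\sigma),\qquad \|u-\tilde u\|^2\le\|X_0u\|^2+C\sigma. \tag{25}$$

Let $W$ be any fixed smooth function vanishing on $[0,\infty)$. Then $W(A)u=0$, so (T1) and (T3) give

$$W(A)X_ju=[W(A),X_j]u=O(\sigma). \tag{26}$$

On $\operatorname{supp}\chi_0\cap\{p\ge0\}$, the symbol $b$ is bounded below by a positive constant. We can therefore choose such a $W$ with $b+W\circ p\ge c_0>0$ on $\operatorname{supp}\chi_0$. Eq. 26 and (T2) then give $\langle B\rangle_{X_0u}\ge c_0\|X_0u\|^2-C\sigma$.

Using $B=\sum_jX_jBX_j+O(\sigma)$, Eqs. 15 and 16, and (T2), we obtain

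$$m-\lambda\ge c_0\|X_0u\|^2+\sum_\pm\big\langle\alpha\eta-C\eta^2+\beta y^2+\beta_\pm y^3-Cy^4+c\mathcal N\big\rangle_{v_\pm}-O(\sigma). \tag{27}$$

The constants inside the bracket do not depend on $\varepsilon_0$. Because $v_\pm$ is localized, we may insert $\mathbf 1_{|y|\le\varepsilon_0}$ or $\mathbf 1_{|\eta|\le\varepsilon_0}$ in the corresponding terms at a cost of $O(\sigma^\infty)$.

**Step 3: the wall.** Since $(I-H)u=0$, we have $\|(I-H)\tilde u\|\le\|u-\tilde u\|$. Eq. 25, Lemma 7 and Eq. 19 then give

$$\|X_0u\|^2\ge\sum_\pm\Big(\langle\mathbf 1_{\eta<0}\rangle_{v_\pm}-CC_1\nu^{-1}\mathcal F(v_\pm^\perp)\Big)-O(\sigma). \tag{28}$$

We now choose three constants, in order.

1. Choose $\varepsilon_0$ small enough that Lemma 7 applies and $\alpha\eta-C\eta^2\ge-2\alpha|\eta|$ on $[-\varepsilon_0,0]$. By Eq. 20, we may also require that the $y^3$ term, the $y^4$ term and the part of the $\eta^2$ term on $\eta>0$ in Eq. 27 total at most $\frac1{12}\mathcal F(v_\pm^\perp)+O(\sigma)$ in absolute value. This fixes $c_0$ and $C_1$.
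2. Choose $\nu$ with $2\beta\nu^2\le c_0/2$ and $2\beta CC_1\nu\le\frac1{12}$.
3. Put $\varepsilon_1=\beta\nu^2/2\alpha$. Eqs. 26 and 16, with $W\ge\mathbf 1_{(-\infty,-\varepsilon_1]}$, give $\langle\mathbf 1_{\eta\le-\varepsilon_1}\rangle_{v_\pm}=O(\sigma)$. Negative $\eta$ therefore contributes at least $-\beta\nu^2\langle\mathbf 1_{\eta<0}\rangle_{v_\pm}-O(\sigma)$ to Eq. 27.

Apply Eq. 28 to the portion $2\beta\nu^2\|X_0u\|^2$ of the first term in Eq. 27. This yields

$$m-\lambda\ge\frac{c_0}2\|X_0u\|^2+\sum_\pm\Big(\mathcal F(v_\pm)-\frac16\mathcal F(v_\pm^\perp)+c\langle\mathcal N\rangle_{v_\pm}\Big)-O(\sigma).$$

By Eqs. 18 and 25, for small $\sigma$,

$$m-\lambda\ge a_1E_0+\frac{c_0}4\|X_0u\|^2+\sum_\pm\Big(\frac16\mathcal F(v_\pm^\perp)+c\langle\mathcal N\rangle_{v_\pm}\Big)-O(\sigma). \tag{29}$$

Together with Eq. 24, this gives $m-\lambda=a_1E_0+O(\sigma)$. Since $E_0=m(R^4\kappa/2\Lambda^2)^{1/3}\sigma^{2/3}$, part (a) follows.

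The same comparison shows that $\|X_0u\|^2$, $\mathcal F(v_\pm^\perp)$ and $\langle\mathcal N\rangle_{v_\pm}$ are $O(\sigma)$. Hence

$$\|u-\tilde u\|^2+\langle\mathcal N\rangle_{v_\pm}+\|\eta v_\pm\|^2=O(\sigma),\qquad \|v_\pm^\perp\|^2=O(\sigma^{1/3}). \tag{30}$$

The bound on $\eta v_\pm$ uses $\|\eta\psi_r\|=O(\sigma^{2/3})$ and $\langle\eta^2\mathbf 1_{|\eta|\le\varepsilon_0}\rangle_{v^\perp}\le C\mathcal F(v^\perp)$. By Eq. 12,

$$\delta=\mathcal E\tilde u+O(\sigma^{1/2}). \tag{31}$$

**Step 4: the profile.** The functions $t\circ\Phi_\pm\mp y$ and $t_\perp\circ\Phi_\pm$ vanish on $\{\eta=0,z=0\}$. They are therefore combinations of $\eta$ and the $z_j$ with smooth coefficients. By Eq. 16, every localized $v$ satisfies

$$\|tU_\pm v\mp U_\pm yv\|+\|t_\perp U_\pm v\|\le C\big(\|\eta v\|+\langle\mathcal N\rangle_v^{1/2}+\sigma\big). \tag{32}$$

Thus $\|t_\perp\tilde u\|^2=O(\sigma)$, and Eqs. 31 and 13 prove (c). Eq. 31 also shows that the total score outside the chart is $O(\sigma)$.

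Multiplication by $e^{\pm i\omega y/r}$ shifts $\eta$ by $\pm\omega\sigma/r$ and commutes with $\mathcal N$. For bounded $\omega$, the right side of Eq. 32 is therefore $O(\sigma^{1/2})$ on $e^{\pm i\omega y/r}v_\pm$. Duhamel's formula in $\omega$ gives

$$\|e^{i\omega t/r}U_\pm v_\pm-U_\pm e^{\pm i\omega y/r}v_\pm\|=O(\sigma^{1/2}/r)=O(\sigma^{1/6}).$$

Using Eqs. 25 and 30 and the evenness of $\Psi$, we get

$$\langle e^{i\omega t/r}\rangle_{\tilde u}=\sum_\pm\langle e^{\pm i\omega y/r}\rangle_{v_\pm^\parallel}+o(1)=\int e^{i\omega Y}\Psi(Y)\,dY+o(1).$$

By Eqs. 31 and 13, $\sum_ie^{i\omega t(\theta_i)/r}S_2(i)$ has the same limit in probability. Lévy's continuity theorem proves (b).

**Step 5: the number of features.** By (b) and (c), for large $M$ the needle of Corollary 3 carries almost all of the score with high probability. It contains $O_P(M^nN_d)$ features. This proves (d) when $k/N_d\to\infty$.

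For the other case, fix $\varepsilon>0$. Approximate $\psi$ in $L^2$ by $\tilde\psi\in C_c^\infty(\mathbb R)$. By Eq. 30, we can also truncate the expansion of $v_\pm^\parallel$ in the Hermite eigenfunctions $\mathsf h_j$ of $\mathcal N$ after a number of terms independent of $\sigma$. So $u$ lies within $\varepsilon+o(1)$ of a combination, with bounded coefficients, of a fixed number of deterministic vectors

$$e=U_\pm v,\qquad v=Z(\tilde\psi_r\otimes\mathsf h_j).$$

These satisfy $\|\eta v\|=O(\sigma^{2/3})$, $\|z_jv\|=O(\sigma^{1/2})$ and $\|z_jz_lv\|=O(\sigma)$.

In Fermi coordinates, $|\xi|_1^2=\xi_t^2+|\xi_\perp|^2+O(|t_\perp|^2)$. Both $t_\perp$ and $\xi_\perp$ vanish on $\{\eta=0,z=0\}$, and $|\xi|_1^2-R^2$ is a smooth multiple of $\eta$. Hence $\xi_t\mp R$ is a combination of $\eta$ and the products $z_jz_l$ with smooth coefficients. Eq. 16 gives

$$\|(\sigma D_t\mp R)e\|=O(\sigma^{2/3}),\qquad \|\sigma D_{t_\perp}e\|=O(\sigma^{1/2}).$$

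Let $V=r\sigma^{(n-1)/2}\asymp N_d/d$. Rescale $t$ by $r$ and $t_\perp$ by $\sigma^{1/2}$. In the new variables, $V^{1/2}e^{\mp iRt/\sigma}e$ is bounded in $H^1(\mathbb R^n)$. By Sobolev's inequality, $\int|e|^qd\mu\le CV^{1-q/2}$ for some $q>2$. Hölder's and Markov's inequalities give

$$\max_{|I|=k}\frac1d\sum_{i\in I}|e(\theta_i)|^2\le\Big(\frac kd\Big)^{1-2/q}\Big(\frac1d\sum_i|e(\theta_i)|^q\Big)^{2/q}=O_P\big((k/N_d)^{1-2/q}\big).$$

By Eq. 12, $\iota^*e=\mathcal Ee+o(1)$. When $k/N_d\to0$, the $k$ largest scores therefore sum to at most $\varepsilon^2+o_P(1)$. As $\varepsilon$ is arbitrary, (d) follows. ∎

***Proof of Corollary 3.*** The length of the list follows from (d). Let $s_*$ be the smallest score on the list. The features with score at most $s_*$ carry total score at least $1/2$.

With probability as close to one as we wish, a needle containing at most $CN_d$ features carries total score at least $3/4$. Its features with score at most $s_*$ then carry at least $1/4$, so $s_*\ge1/(4CN_d)$.

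The number of listed features outside the needle with parameter $M$ is thus at most $4CN_d$ times the total score outside that needle. By (b) and (c), this is an arbitrarily small fraction of the list once $M$ is large. ∎
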